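\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\def\One{\mathbbm{1}}
\def\E{\mathcal E}
\def\F{\mathcal F}
\def\LL{\mathcal L}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\bbeta{\boldsymbol\beta}
\def\bx{\bm{x}}
\def\Id{{\bf I}_d}
\def\Fe{F_{\epsilon\mid\bx}}
\def\fe{f_{\epsilon\mid\bx}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{A Short Proof of Finite-Sample Gaussian Approximation for Online Quantile Regression}}
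\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits suffix-averaged stochastic subgradient descent (SSGD) for quantile regression with a constant learning rate. Wei, Li, Wang and Wu (2026) proved a finite-sample Gaussian approximation for this estimator when the covariates have $p\ge4$ moments. Their proof uses a truncated recursion, two exponential Lyapunov functions and a strong approximation theorem. We give a short proof that uses none of these. Both errors of linearization are controlled by the inward drift of the recursion, and the sum of this drift along the trajectory telescopes. The only outside result needed is Kantorovich duality. The conclusion is also stronger. The coupling holds in $\LL^2$ with no exceptional event, one restriction on the learning rate is removed, and three of the six error terms disappear.
\end{abstract}

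\section{Introduction}

Quantile regression \citep{KB78} describes how covariates act on each part of a response distribution. When the data arrive as a long stream, its coefficients can be estimated in one pass by stochastic subgradient descent (SSGD). To attach confidence intervals to these estimates, one needs to know how close their distribution is to a Gaussian law at a given sample size.

For SSGD in this model, \citet{SXZ25} bound the estimation error and the regret, and \citet{LLSS25} give asymptotic inference under decaying learning rates. \citet{ZHCX25} obtain moment bounds for sub-exponential covariates by means of piecewise Lyapunov functions. \citet{WLWW26} treat a constant learning rate and covariates with only $p\ge4$ moments. Their main result, Theorem~3, couples the suffix average of the iterates \citep{RSS12} with a Gaussian vector, and their inference procedure rests on it. That theorem is the subject of this paper.

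The difficulty is that the mean update is bounded, whereas a single update may be heavy-tailed. \citet{WLWW26} deal with this by showing that each iterate of a modified recursion is within order $\sqrt\gamma$ of the target in $\LL^4$, up to a transient, where $\gamma$ is the learning rate. They truncate the covariates, verify curvature conditions for the truncated problem, and solve coupled drift inequalities for two Lyapunov functions from \citet{ZHCX25}. They then linearize, apply the strong approximation of \citet{MS23}, and undo the truncation with perturbation bounds for the covariance and its square root.

We show that such a sharp bound on individual iterates is not needed. Let $\psi(u)$ be the inner product of the error $u$ with the mean subgradient at that error. The nonlinear remainder is at most a constant times $\psi$, and the variance of the state-dependent noise is at most a constant times $\sqrt\psi$. Both bounds hold on all of $\RR^d$. So it suffices to control sums of $\psi$ along the trajectory, and expanding the squared error makes these sums telescope. For the boundary and martingale terms, the crude accuracy $\gamma\sqrt n$ is enough. It follows by comparing SSGD with noiseless gradient descent.

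The closest antecedent of this argument is \citet[Propositions~3 and~7]{Bach14}. For self-concordant objectives with bounded stochastic gradients, he bounds the linearization error by the excess risk and takes moments of the same telescoping inequality. We adapt his idea to a nonsmooth loss with four moments, and we restart it in mid-trajectory to capture the geometric effect of discarding early iterates. The linearization goes back to \citet{PJ92}, and we use it in the form given by \citet{WLWW26}. The sources of the Gaussian step are given in Appendix~\ref{app_sum}.

\textit{Contributions.}
\textbf{(1)} We bound the accumulated drift of the original SSGD recursion by an elementary argument (Section~\ref{sec_drift}). This replaces the truncation, the stochastic Lyapunov analysis and the covariance perturbation.
\textbf{(2)} We deduce an $\LL^2$ Gaussian coupling under four moments, which contains Theorem~3 of \citet{WLWW26} (Section~\ref{sec_main}). They obtain a global $\LL^2$ coupling only for sub-exponential covariates. A direct Lindeberg argument takes the place of strong approximation. Their separate theorems on the last iterate are neither used nor reproved here.

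\textit{Notation.}
We write $|\cdot|$ for the Euclidean and operator norms, and $\|X\|_s=(\EE|X|^s)^{1/s}$. For symmetric matrices, $\Lambda_{\min}$ is the smallest eigenvalue and $\preceq$ is the semidefinite order. We put $t_+=\max\{t,0\}$. The relation $b\lesssim b'$ means $b\le Cb'$, where $C$ may depend on the model, on the initial point, and on the constant $c_0$ in Theorem~\ref{main}. It never depends on $n$, $\gamma$, $T$ or a running index.

\section{Recursive Quantile Regression}

This section fixes the model and states the one stability estimate that we need.

\subsection{Model and Streaming Update}

Fix $\tau\in(0,1)$. Let $(y_k,\bx_k)$, $k\ge1$, be independent copies of $(y,\bx)\in\RR\times\RR^d$, where $y=\bx^\top\bbeta^*+\epsilon$ and $\PP(\epsilon\le0\mid\bx)=\tau$. From a fixed $\bbeta_0\in\RR^d$, SSGD computes
\begin{equation}\label{ssgd}
\bbeta_k=\bbeta_{k-1}+\gamma\bx_k\big(\tau-\One_{\{y_k<\bx_k^\top\bbeta_{k-1}\}}\big).
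\end{equation}
Write $\Fe$ and $\fe$ for the conditional distribution function and density of $\epsilon$. Our assumptions are those of \citet{WLWW26}.

\begin{assumption}[Conditional density]\label{as1}
For some positive constants $r,L,\mu_\tau,\M_f$, almost surely, $\fe\le\M_f$, $\fe(0)\ge\mu_\tau$, and $|\fe(t)-\fe(0)|\le L|t|$ whenever $|t|\le r$.
\end{assumption}

\begin{assumption}[Finite moment]\label{as2}
The moment $M_p=\|\bx\|_p$ is finite for some $p\ge4$, and $\Sigma=\EE[\bx\bx^\top]$ is positive definite.
\end{assumption}

The proofs use only the fourth moment. Set
\[
A=\EE[\fe(0)\bx\bx^\top],\qquad S=\tau(1-\tau)\Sigma,\qquad a=\Lambda_{\min}(A)\ge\mu_\tau\Lambda_{\min}(\Sigma)>0 .
\]
Throughout, the learning rate satisfies
\begin{equation}\label{step}
0<\gamma\le 1/(\M_f|\Sigma|).
\end{equation}
Since $A\preceq\M_f\Sigma$, this gives $a\gamma\le1$ and $0\preceq\Id-\gamma A\preceq(1-a\gamma)\Id$.

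\subsection{Accumulated Drift under Finite Moments}\label{sec_drift}

Let $\Delta_k=\bbeta_k-\bbeta^*$. For $u\in\RR^d$, define the mean subgradient at $\bbeta^*+u$, the noiseless step, and the inward drift by
\[
m(u)=\EE\big[\bx\{\Fe(\bx^\top u)-\tau\}\big],\qquad \Phi(u)=u-\gamma m(u),\qquad \psi(u)=u^\top m(u).
\]
We have $\psi\ge0$, because $t\{\Fe(t)-\tau\}\ge0$ for every $t$.

\begin{proposition}[Accumulated drift]\label{drift}
Under Assumptions \ref{as1}-\ref{as2} and \eqref{step}, for all integers $0\le j<n$,
\[
\Big\|\sum_{k=j+1}^{n}\psi(\Delta_{k-1})\Big\|_2\lesssim \frac{e^{-a\gamma j}}{\gamma}+n\gamma .
\]
\end{proposition}

The first term is the cost of the initial error, and the second allows a drift of order $\gamma$ per step. The function $\psi$ is quadratic near the origin but grows only linearly at infinity. It therefore gives less weight to large excursions than $|u|^2$ does, which explains why no truncation is needed. The proof is in Appendix~\ref{app_drift}.

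\section{Finite-Sample Distribution Theory}\label{sec_main}

We first state the $\LL^2$ coupling and then recover the theorem of \citet{WLWW26} from it.

\subsection{Gaussian Approximation of Suffix-Averaging}

For an integer $1\le T\le n$, which may depend on $n$, let $N=n-T+1$ and
\[
\bbeta_n^{\mathrm{SF}}=\frac1N\sum_{k=T}^n\bbeta_k .
\]
With $\Xi_i=(\Id-\gamma A)^i$, define the symmetric matrices
\begin{equation}\label{weights}
H_k=\gamma\sum_{j=\max\{k,T\}}^n\Xi_{j-k}=A^{-1}\big(\Xi_{(T-k)_+}-\Xi_{n-k+1}\big),\qquad 0\le k\le n,
\end{equation}
and put $V_n(\gamma)=nN^{-2}\sum_{k=1}^nH_kSH_k$. Splitting this sum at $k=T$ shows that $V_n(\gamma)$ is exactly the covariance in Theorem~3 of \citet{WLWW26}.

\begin{theorem}[$\LL^2$ Gaussian approximation for suffix-averaged SSGD]\label{main}
Suppose that Assumptions \ref{as1}-\ref{as2} and \eqref{step} hold, and that $n\gamma\ge c_0$ and $N\ge c_0n$ for a constant $c_0>0$. After adjoining an independent uniform variable to the probability space, one can construct $\zeta_n\sim\N(\mathbf 0_d,V_n(\gamma))$ such that
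\begin{equation}\label{rate}
\big\|\sqrt n(\bbeta_n^{\mathrm{SF}}-\bbeta^*)-\zeta_n\big\|_2\lesssim\sqrt n\,\gamma+\gamma^{1/4}+\frac{e^{-a\gamma T/4}}{\sqrt n\,\gamma}.
\end{equation}
\end{theorem}

The first term comes from the nonlinearity of $m$. The second covers the discontinuity of the subgradient and the Gaussian coupling of the leading sum. The third is the remaining effect of $\bbeta_0$.

\subsection{Consequences}

\citet{WLWW26} express their bound through
\[
\lambda=\frac{\mu_\tau\Lambda_{\min}(\Sigma)}{16\varrho},\qquad
\varrho=\max\Big\{1,\big(2M_p^p/\Lambda_{\min}(\Sigma)\big)^{1/(p-2)}\Big\},
\]
and
\[
\E_n^{\mathrm{SF}}=\sqrt n\,\gamma+\frac{(1-\lambda\gamma)^{T-1}}{\sqrt n\,\gamma}+\frac{(T-1)(1-\lambda\gamma)^{T-1}}{\sqrt n}+\frac{(1-\lambda\gamma)^{(T-1)/4}}{\sqrt{n\gamma}}+\gamma^{1/4}+n^{1/p-1/2}\sqrt{\log n}.
\]

\begin{corollary}[Bound in probability]\label{cor}
Under the conditions of Theorem~\ref{main}, there is a constant $C$, independent of $(n,\gamma,T,\delta)$, such that for every $\delta\in(0,1)$,
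\[
\PP\Big[\big|\sqrt n(\bbeta_n^{\mathrm{SF}}-\bbeta^*)-\zeta_n\big|>\frac{C\E_n^{\mathrm{SF}}}{\sqrt\delta}\Big]\le\delta .
\]
\end{corollary}

Theorem~3 of \citet{WLWW26} is this inequality with the larger right side $\delta+M_p^pn^{1-p\vartheta}$, where $\vartheta\in(1/p,1)$. Its hypotheses include \eqref{step}, $n-T\asymp n$, and the standing condition $\gamma\gtrsim1/n$ of their Section~3. Corollary~\ref{cor} therefore contains it in full. Their further requirement that $\gamma n^\vartheta$ be bounded is not needed.

\begin{remark}[Choice of suffix and learning rate]
Take $T=\lceil\kappa n\rceil$ with $0<\kappa<1$, and $\gamma=cn^{-1}\log n$ with $ac\kappa\ge3$. Then the right side of \eqref{rate} is of order $(\log n/n)^{1/4}$ for every $p\ge4$. At $p=4$, the last term of $\E_n^{\mathrm{SF}}$ has the larger order $n^{-1/4}\sqrt{\log n}$.
\end{remark}

\begin{remark}[Quenched CLT]
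Summing two geometric series in \eqref{weights} gives $\sum_{k=1}^n|H_k-A^{-1}\One_{\{k\ge T\}}|\le2/(a^2\gamma)$. Since $|H_k|\le1/a$, it follows that $|V_n(\gamma)-(n/N)A^{-1}SA^{-1}|\lesssim1/(n\gamma)$. Suppose that $n\gamma\to\infty$, that $n/N\to\omega$, and that the right side of \eqref{rate} tends to zero. Then $\sqrt n(\bbeta_n^{\mathrm{SF}}-\bbeta^*)$ converges in law to $\N(\mathbf 0_d,\omega A^{-1}SA^{-1})$ for each fixed $\bbeta_0$.
\end{remark}

\newpage
\begin{appendices}

\section{Regularity Lemma of Quantile Regression}

Let $\F_k$ be generated by the first $k$ observations, and let $\epsilon_k=y_k-\bx_k^\top\bbeta^*$. Recursion \eqref{ssgd} reads
\begin{equation}\label{rec}
\Delta_k=\Phi(\Delta_{k-1})+\gamma\xi_k,\qquad
\xi_k=\bx_k\big(\tau-\One_{\{\epsilon_k<\bx_k^\top\Delta_{k-1}\}}\big)+m(\Delta_{k-1}).
\end{equation}
Here $\EE[\xi_k\mid\F_{k-1}]=0$ and $|\xi_k|\le|\bx_k|+\EE|\bx|$, so $\|\xi_k\|_4\lesssim1$. Also $|\Delta_k-\Delta_{k-1}|\le\gamma|\bx_k|$, so each $\Delta_k$ lies in $\LL^4$. The following deterministic facts are proved in Appendix~\ref{app_aux}.

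\begin{lemma}\label{reg}
Under Assumptions \ref{as1}-\ref{as2} and \eqref{step}, there is $r_0>0$, independent of $\gamma$, such that for all $u,v\in\RR^d$:
\begin{enumerate}
\item[(i)] $|\Phi(u)-\Phi(v)|\le|u-v|$;
\item[(ii)] $|\Phi(u)|\le|u|-\frac12a\gamma\min\{|u|,r_0\}$;
\item[(iii)] $|Au-m(u)|\lesssim\psi(u)$;
\item[(iv)] $\EE\big[|\bx|^2\,|\Fe(\bx^\top u)-\tau|\big]\lesssim\psi(u)^{1/2}$.
\end{enumerate}
\end{lemma}

Part (i) is the familiar nonexpansiveness of a gradient step for a smooth convex function; see, for example, \citet{HRS16}.

\section{Proof of Proposition \ref{drift}}\label{app_drift}

Step 1 uses two standard devices, comparison with the mean dynamics \citep{KY03} and the $2$-smoothness of $\LL^4$ \citep{Pin94}. We verify both directly. The quantity $|u|e^{|u|/r_0}$ below is a deterministic counterpart of the Lyapunov functions of \citet{ZHCX25}.

\begin{proof}
\textbf{Step 1: a crude bound on the iterates.}
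Let $u_0=\Delta_0$ and $u_k=\Phi(u_{k-1})$, and consider the product $|u_k|\cdot e^{|u_k|/r_0}$. By Lemma~\ref{reg}(ii), neither factor increases from $k$ to $k+1$. One of them is multiplied by at most $e^{-a\gamma/2}$: the first if $|u_k|\le r_0$, and the second otherwise. Hence
\[
|u_k|\le|\Delta_0|e^{|\Delta_0|/r_0}e^{-a\gamma k/2}.
\]
For vectors $U$ and $W$, squaring $|U|^2+(2U^\top W+|W|^2)$ gives
\[
|U+W|^4\le|U|^4+4|U|^2U^\top W+10|U|^2|W|^2+2|W|^4 .
\]
If $U,W\in\LL^4$ and $\EE[W\mid U]=0$, the second term on the right has mean zero, and Cauchy-Schwarz yields $\|U+W\|_4^2\le\|U\|_4^2+5\|W\|_4^2$. Take $U=\Phi(\Delta_{k-1})-\Phi(u_{k-1})$ and $W=\gamma\xi_k$. By \eqref{rec} and Lemma~\ref{reg}(i),
\[
\|\Delta_k-u_k\|_4^2\le\|\Delta_{k-1}-u_{k-1}\|_4^2+5\gamma^2\|\xi_k\|_4^2 .
\]
Thus $\|\Delta_k-u_k\|_4\lesssim\gamma\sqrt k$, and
\begin{equation}\label{crude}
\|\Delta_k\|_4\lesssim b:=e^{-a\gamma j/2}+\gamma\sqrt n,\qquad j\le k\le n .
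\end{equation}

\textbf{Step 2: telescoping.}
Expanding the square in \eqref{rec} and using $|\Delta_k-\Delta_{k-1}|\le\gamma|\bx_k|$, we get
\[
|\Delta_k|^2\le|\Delta_{k-1}|^2-2\gamma\psi(\Delta_{k-1})+2\gamma\Delta_{k-1}^\top\xi_k+\gamma^2|\bx_k|^2 .
\]
Sum over $j<k\le n$ and discard $|\Delta_n|^2$:
\[
0\le2\gamma\sum_{k=j+1}^n\psi(\Delta_{k-1})\le|\Delta_j|^2+2\gamma\sum_{k=j+1}^n\Delta_{k-1}^\top\xi_k+\gamma^2\sum_{k=j+1}^n|\bx_k|^2 .
\]
The martingale differences $\Delta_{k-1}^\top\xi_k$ are orthogonal, and by \eqref{crude} each has $\LL^2$ norm at most $\|\Delta_{k-1}\|_4\|\xi_k\|_4\lesssim b$. So the right side has $\LL^2$ norm $\lesssim b^2+\gamma\sqrt n\,b+n\gamma^2\le3b^2$. Since $b^2\le2e^{-a\gamma j}+2n\gamma^2$, dividing by $2\gamma$ completes the proof.
\end{proof}

\section{Proof of Gaussian approximation for suffix averaging}

\subsection{Gaussian approximation for independent sums}\label{app_sum}

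Since $\gamma^{1/4}\gtrsim n^{-1/4}$, the normalized leading sum has to be coupled only to accuracy $n^{-1/4}$. The next lemma does this.

\begin{lemma}\label{couple}
Let $X_1,\ldots,X_n$ be independent centered random vectors in $\RR^d$ with $\|X_k\|_3\le K$. Suppose that, for some $c\in(0,1]$, at least $cn$ of them satisfy $\Cov(X_k)\succeq c\Id$. Then $X=\sum_kX_k$ has a coupling with $Y\sim\N(\mathbf 0_d,\Cov(X))$ such that $\EE|X-Y|^2\le C\sqrt n$, where $C$ depends only on $(d,c,K)$.
\end{lemma}

The proof, in Appendix~\ref{app_aux}, reduces the claim to test functions with bounded Hessian and then applies Lindeberg's replacement method. The reduction amounts to a known comparison of the Wasserstein and Zolotarev distances. It is due to \citet{Rio09} on the line and to \citet{BB25} in $\RR^d$, who also suggest using it for the multivariate CLT. We derive it in a few lines from the regularization of \citet{LL86}; see also \citet{Ber10}.

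\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\textbf{Step 1: linearization.}
Put
\[
Z_k=\bx_k(\tau-\One_{\{\epsilon_k<0\}}),\qquad D_k=\xi_k-Z_k,\qquad R_k=A\Delta_{k-1}-m(\Delta_{k-1}).
\]
Then \eqref{rec} becomes $\Delta_k=(\Id-\gamma A)\Delta_{k-1}+\gamma(Z_k+R_k+D_k)$. Iterating and summing over the suffix gives
\begin{equation}\label{decomp}
N(\bbeta_n^{\mathrm{SF}}-\bbeta^*)=\sum_{k=1}^nH_kZ_k+\frac{H_0\Delta_0}{\gamma}+\sum_{k=1}^nH_kR_k+\sum_{k=1}^nH_kD_k .
\end{equation}
The $Z_k$ are i.i.d.\ and centered, with covariance $S$. The martingale difference $D_k$ is obtained by centering $\bx_k(\One_{\{\epsilon_k<0\}}-\One_{\{\epsilon_k<\bx_k^\top\Delta_{k-1}\}})$ given $\F_{k-1}$. The conditional second moment of this last vector is the left side of Lemma~\ref{reg}(iv) at $u=\Delta_{k-1}$. Hence parts (iii) and (iv) of that lemma give
\begin{equation}\label{RD}
|R_k|\lesssim\psi(\Delta_{k-1}),\qquad \EE|D_k|^2\lesssim\EE\big[\psi(\Delta_{k-1})^{1/2}\big].
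\end{equation}

\textbf{Step 2: the remainders.}
Define
\[
w_k=e^{-a\gamma(T-k)_+},\qquad Q=\sum_{k=1}^nw_k\psi(\Delta_{k-1}),\qquad \eta=\frac{e^{-a\gamma T/4}}{\sqrt n\,\gamma}.
\]
The geometric sum in \eqref{weights} gives $|H_k|\le w_k/a$. Moreover, $w_k\le e^{-a\gamma T/2}+\One_{\{k>T/2\}}$. Apply Proposition~\ref{drift} with $j=0$ and with $j=\lfloor T/2\rfloor$. As $a\gamma\le1$, we obtain
\begin{equation}\label{Q}
\|Q\|_2\lesssim\frac{e^{-a\gamma T/2}}{\gamma}+n\gamma=n\gamma(1+\eta^2).
\end{equation}
By \eqref{RD} and \eqref{Q}, the second and third terms of \eqref{decomp} satisfy
\begin{equation}\label{Rbound}
\frac1{\sqrt n}\Big\|\frac{H_0\Delta_0}{\gamma}+\sum_{k=1}^nH_kR_k\Big\|_2
\lesssim\frac{e^{-a\gamma T}}{\sqrt n\,\gamma}+\frac{\|Q\|_2}{\sqrt n}\lesssim\eta+\sqrt n\,\gamma .
\end{equation}
For the fourth term, orthogonality, \eqref{RD}, $w_k\le1$ and Cauchy-Schwarz give
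\[
\Big\|\sum_{k=1}^nH_kD_k\Big\|_2^2\lesssim\EE\sum_{k=1}^n\{w_k\psi(\Delta_{k-1})\}^{1/2}\le(n\,\EE Q)^{1/2}.
\]
By \eqref{Q} and $\gamma\le1/a$, it follows that
\begin{equation}\label{Dbound}
\frac1{\sqrt n}\Big\|\sum_{k=1}^nH_kD_k\Big\|_2\lesssim\gamma^{1/4}(1+\eta^2)^{1/4}\lesssim\gamma^{1/4}+\eta .
\end{equation}

\textbf{Step 3: the leading sum.}
Let $X_k=H_kZ_k$, so that $\|X_k\|_3\le\|\bx\|_3/a$. At least $N/2\ge c_0n/2$ indices $k\in[T,n]$ have $n-k+1\ge N/2$. For these indices, since $\gamma N\ge c_0^2$,
\[
H_k=A^{-1}(\Id-\Xi_{n-k+1})\succeq|A|^{-1}\big(1-e^{-ac_0^2/2}\big)\Id .
\]
As $\Cov(X_k)=H_kSH_k\succeq\Lambda_{\min}(S)H_k^2$, Lemma~\ref{couple} applies with constants independent of $(n,\gamma,T)$. Use the extra uniform variable to draw $Y$ from its conditional law given $X=\sum_kX_k$ under that coupling. Then $\zeta_n=\sqrt n\,Y/N$ has law $\N(\mathbf 0_d,V_n(\gamma))$, and
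\begin{equation}\label{Zbound}
\frac1{\sqrt n}\|X-Y\|_2\lesssim n^{-1/4}\lesssim\gamma^{1/4}.
\end{equation}
Multiply \eqref{decomp} by $\sqrt n/N\le1/(c_0\sqrt n)$ and subtract $\zeta_n$. Adding \eqref{Rbound}, \eqref{Dbound} and \eqref{Zbound} gives \eqref{rate}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Since $\varrho\ge1$, we have $\lambda\gamma\le a\gamma/16\le1/16$. The inequality $1-s\ge e^{-2s}$ on $[0,1/2]$ then gives $(1-\lambda\gamma)^{T-1}\ge e^{-2\lambda\gamma T}\ge e^{-a\gamma T/4}$. So the right side of \eqref{rate} is at most $\E_n^{\mathrm{SF}}$, and Markov's inequality for the squared error proves the claim.
\end{proof}

\section{Proof of Auxiliary Lemmas}\label{app_aux}

\begin{proof}[Proof of Lemma \ref{reg}]
(i) Since $\Fe$ is nondecreasing and $\M_f$-Lipschitz, we can write $\Fe(\bx^\top u)-\Fe(\bx^\top v)=\theta\,\bx^\top(u-v)$ with a random $\theta\in[0,\M_f]$. Thus $\Phi(u)-\Phi(v)=(\Id-\gamma\EE[\theta\bx\bx^\top])(u-v)$. By \eqref{step}, this symmetric matrix has spectrum in $[0,1]$.

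(ii) By Assumption~\ref{as1}, the quantity
\[
|\Fe(t)-\tau-\fe(0)t|=\Big|\int_0^t\{\fe(s)-\fe(0)\}\,ds\Big|
\]
is at most $\M_f|t|$ for all $t$, and at most $Lt^2/2$ for $|t|\le r$. It is therefore also at most $\max\{L/2,\M_f/r\}t^2$ for all $t$. Put $t=\bx^\top u$, multiply by $|\bx|$ and take expectations. For some constant $C_0>0$,
\begin{equation}\label{taylor}
|Au-m(u)|\le C_0\min\{|u|,|u|^2\}.
\end{equation}
Let $r_0=a/(2C_0)$. If $|u|\le r_0$, then $|\Phi(u)|\le(1-a\gamma)|u|+\gamma C_0|u|^2\le(1-a\gamma/2)|u|$. If $|u|>r_0$, put $v=r_0u/|u|$. Then (i) and the first case give $|\Phi(u)|\le|u-v|+|\Phi(v)|\le|u|-a\gamma r_0/2$.

(iii) By (ii), $\gamma\psi(u)=|u|^2-u^\top\Phi(u)\ge\frac12a\gamma|u|\min\{|u|,r_0\}$. Compare this with \eqref{taylor}.

(iv) We have $\{\Fe(t)-\tau\}^2\le\M_f\,t\{\Fe(t)-\tau\}$ for all $t$. By Cauchy-Schwarz, the left side of (iv) is at most $\|\bx\|_4^2\{\M_f\psi(u)\}^{1/2}$.
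\end{proof}

\begin{proof}[Proof of Lemma \ref{couple}]
In this proof, implicit constants depend only on $(d,c,K)$. We use Kantorovich duality in the following form \citep[Theorems~4.1 and~5.10(i)]{Vil09}. For two laws on $\RR^d$ with finite second moments, the minimum of $\EE|X-Y|^2$ over couplings is attained. It equals the supremum of $\EE g_1(X)-\EE g_2(Y)$ over bounded continuous $g_1,g_2$ satisfying $g_1(z)-g_2(v)\le|z-v|^2$ for all $z,v$.

\textbf{Step 1: one smooth test function.}
Fix such a pair and set
\[
g(v)=\sup_z\{g_1(z)-|z-v|^2\},\qquad h(z)=\inf_v\{g(v)+2|z-v|^2\}.
\]
Then $g_1\le h\le g\le g_2$. So $h$ is bounded, and it suffices to show that $\EE h(X)-\EE h(Y)\lesssim\sqrt n$.

The function $g(v)+|v|^2$ is convex, being a supremum of affine functions. Likewise $h(z)-2|z|^2$ is concave, being an infimum of affine functions. Moreover,
\[
h(z)+2|z|^2=\inf_v\{g(v)+|v|^2+|v-2z|^2\}
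\]
is convex, because the expression in braces is jointly convex in $(v,z)$.

For $t>0$, let $h_t(z)=\EE h(z+\sqrt t\,G)$ with $G\sim\N(\mathbf 0_d,\Id)$. This function is smooth. Averaging preserves convexity and concavity, so $|\nabla^2h_t|\le4$. Jensen's inequality applied to $h\pm2|\cdot|^2$ gives $|h_1-h|\le2d$. Finally, differentiating the Gaussian kernel in $\nabla^2h_{2t}(z)=\EE\nabla^2h_t(z+\sqrt t\,G)$ gives
\[
\partial_i\nabla^2h_{2t}(z)=t^{-1/2}\,\EE\big[G_i\nabla^2h_t(z+\sqrt t\,G)\big].
\]
Hence all third derivatives of $h_t$ are $\lesssim t^{-1/2}$ in absolute value.

\textbf{Step 2: Lindeberg replacement.}
Relabel the summands so that those with $\Cov(X_k)\succeq c\Id$ come first. Take $Y_0\sim\N(\mathbf 0_d,\Id)$ and $Y_k\sim\N(\mathbf 0_d,\Cov(X_k))$, independent of each other and of the $X_k$. Define
\[
\phi_k(z)=\EE h(Y_0+\cdots+Y_{k-1}+z+X_{k+1}+\cdots+X_n),\qquad 1\le k\le n.
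\]
The Gaussian vector $Y_0+\cdots+Y_{k-1}$ has covariance at least $(1+c\min\{k-1,cn\})\Id\succeq c^2k\Id$. So $\phi_k$ is an average of translates of $h_{c^2k}$, and its third derivatives are $\lesssim k^{-1/2}$ in absolute value. The vectors $X_k$ and $Y_k$ have the same mean and covariance, and $\|Y_k\|_3\lesssim\|Y_k\|_2\le K$. Telescoping and a second-order Taylor expansion at $0$ now give
\[
\EE h_1(X)-\EE h_1(Y)=\sum_{k=1}^n\big\{\EE\phi_k(X_k)-\EE\phi_k(Y_k)\big\}\lesssim\sum_{k=1}^nk^{-1/2}\le2\sqrt n .
\]
Replacing $h_1$ by $h$ costs at most $4d$, which completes the proof.
\end{proof}

\end{appendices}

\end{document}
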